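# Contextual Bandits with Arbitrary Resource Dynamics

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study contextual bandits with an arbitrary policy set when resources can be returned, restocked, spoiled or revised, according to any known rule. Play proceeds in episodes, and the benchmark is the exact dynamic program that picks a policy for each state of the resources. Consider $K$ actions, policy set $\Pi$, state space $S$, episodes of length $H$ and $T$ rounds in total. We prove that for large $T$ the minimax regret is
$$\sqrt{KT\,\big(\log|\Pi|+\min\{\log|S|,\,H\}\big)},$$
up to factors polylogarithmic in $KT$. We assume no model for the outcomes and no knowledge of the context distribution. The sets of contexts, outcomes and states may all be infinite.

## 1 Introduction

In a *contextual bandit* problem, an algorithm repeatedly sees a context, takes one of $K$ actions, and observes the result of that action only. Badanidiyuru, Langford and Slivkins (2014) added budgets to this problem and called it *resourceful contextual bandits* (RCB). They showed that one can compete with any policy set $\Pi$ at a cost that depends on $\Pi$ only through $\log|\Pi|$.

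The benchmark in RCB is a dynamic program, which may switch policies as the budgets change. The analysis replaces it with one fixed mixture of policies that meets the budgets on average. This is accurate when resources are plentiful and can only decrease.

Many resources behave differently. Rented cars come back, stock spoils, jobs wait in queues, and advertisers revise their budgets during the day. The right policy then depends on the current state of the resources, and a fixed mixture can lose a constant fraction of the revenue every day. Learning a policy for every state is a reinforcement learning problem with exponentially many states. For arbitrary policy sets, such problems can require a number of episodes of order $\min\{|\Pi|,K^H\}$, where $H$ is the episode length (Jia et al., 2023).

We show that resource problems avoid this barrier, whatever their dynamics. The property we use is already present in RCB: a customer's response depends on the context and the action, and not on the seller's inventory.

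**Our model.** There are $n$ episodes of at most $H$ rounds each, and $T=nH$. In each round, a context and one *outcome* per action are drawn from an unknown distribution. The algorithm sees the context, picks an action, and sees that action's outcome. A known rule maps the current *state* and this outcome to a reward and a new state, and may end the episode. Rewards are scaled so that an episode earns at most $1$.

The benchmark knows the distribution. Before each round it looks at the state and selects a policy in $\Pi$, that is, a map from contexts to actions. It does so optimally. *Regret* is the benchmark's expected total reward minus the algorithm's.

**Discussion of the model.** Here are some special cases.

- *Repeated RCB.* With $d$ resources, consumption in $\{0,1\}$, and a stop at the first violated budget, $\log|S|=O(d\log H)$. The budgets are arbitrary.
- *Restocking and queues.* The same bound on $|S|$ holds for $d$ stocks or queues that move up and down within $\{0,\dots,H\}$.
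- *Reusable resources.* With $d$ types, one request per round, and rentals of at most $\ell$ rounds, $\log|S|=O(\ell\log(d\ell)+\log H)$.
- *Uncertain constraints.* An outcome may announce a change of budget or the end of the episode. This is a stochastic, repeated form of a question raised by Badanidiyuru et al. (2014).
- *Arbitrary objectives.* If the state is the whole history of the episode, the reward can be any known bounded function of the outcome sequence.

**Our contributions: main algorithm.** Define
$$M=\min\{|S|,\,HK^H\},\qquad L=\ln\big(|\Pi|\,M^2KT^2\big).$$
Thus $L$ is of order $\log|\Pi|+\min\{\log|S|,H\log K\}+\log(KT)$.

**Theorem 1.** *For every dynamics, every finite policy set $\Pi$ and every distribution of contexts and outcomes, algorithm* `PlanCover` *has regret*
$$O\Big(\sqrt{KTL}\,\log T\;+\;H^3(KL)^{2/3}\,T^{1/3}\log^2T\Big).$$

The leading term has the form of the optimal bound for contextual bandits without resources (Auer et al., 2002). The benchmark chooses among $|\Pi|^{|S|}$ assignments of policies to states, yet we pay as if there were $|\Pi|\cdot|S|$ policies. The first term dominates, up to logarithms, once $T\ge KLH^{18}$. Since regret never exceeds $n$, the theorem also gives $\tilde O(H^2\sqrt{KTL})$ for every $T$.

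Theorem 1 concerns learning across episodes. It does not replace the single-episode guarantee for RCB with large budgets.

*Computational issues.* The result is information-theoretic. The algorithm is explicit, but we do not give an efficient implementation.

**Our contributions: lower bound.** Each parameter in the leading term is needed.

**Theorem 2.** *Fix integers $K,H\ge4$, $I\ge1$ and $n\ge KHI$. In each of the following cases there are dynamics and a policy set for which every algorithm has regret $\Omega(\sqrt{KTI})$ under some distribution:*

*(a) $|\Pi|\le KH\,2^I$ and $|S|\le KH^2$;*

*(b) $|\Pi|\le KH$ and $|S|\le KH^2\,2^I$, provided that $I\le H/2-1$.*

Taking $I$ as large as possible in each case, the two theorems give the minimax rate stated in the abstract whenever $|\Pi|\ge2KH$, $|S|\ge2KH^2$ and $T\ge KLH^{18}$.

The original bound for RCB has a factor $\sqrt d$, which Agrawal, Devanur and Li (2016) reduced to a logarithm. Part (b) shows that for general dynamics, $d$ bits of state can force a factor $\sqrt d$.

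**Discussion: main challenges.** Uniform exploration followed by backward induction gives regret of order $n^{2/3}$. There are three obstacles to $\sqrt n$.

First, we must gather data about the benchmark's policies while playing almost optimally. A policy may be cheap to try only in a state that is hard to reach. In RCB one can compute a mixture that explores in a balanced way. Here the frequencies of the states are unknown, and there are too many states to estimate them. We find a balanced mixture by an online update whose guarantee does not involve the number of states.

Second, data collected in one state must serve all other states. The natural weight of a sample depends on which policies are played later, and those depend on the sample's own outcome. We remove this dependence by running each plan again, with weights fixed by the first run.

Third, a value function fitted to the data cannot be evaluated on the same data. Splitting the data among the $H$ rounds is too costly. We use split data only to build a baseline, whose error cancels to first order.

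**Organization of the paper.** Sections 2 and 3 contain related work and preliminaries. Section 4 defines the algorithm, and Section 5 analyzes its components. Sections 6 and 7 prove the two theorems. Section 8 lists open questions.

## 2 Related work

Contextual bandits with arbitrary policy sets were studied by Auer et al. (2002) and Dudík et al. (2011), and bandits with knapsacks by Badanidiyuru, Kleinberg and Slivkins (2013). RCB combines the two. Later work gave algorithms based on optimization oracles (Agrawal et al., 2016) and regression oracles (Slivkins et al., 2024). Kumar and Kleinberg (2022) allow replenishment, without contexts. These resource-constrained analyses all go through a relaxation in which budgets hold on average.

Three papers are closest to our model.

- Kallus and Zhou (2022) study contexts and responses that are unaffected by the state, and observe that data can be shared across states. Their setting is offline, so it does not address exploration.
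- Cheung and Li (2025) compete with the dynamic program in episodic contextual bandits with a knapsack. They allow budgets and context distributions to vary, but assume a model that yields confidence intervals for every context and action.
- Wan et al. (2024) determine the minimax regret for known dynamics driven by unknown exogenous inputs. Their bounds are polynomial in an effective dimension of the input. With arbitrary contexts and outcomes, this dimension is unbounded.

Brantley et al. (2020) treat knapsack constraints in tabular reinforcement learning, with polynomial dependence on $|S|$. Agarwal, Ghuge and Nagarajan (2024) obtain square-root regret for repeated stochastic optimization under a monotonicity condition, without contexts. We know of no earlier square-root regret bound for general dynamics and arbitrary policy sets that is polynomial in $K$, $H$, $\log|\Pi|$ and $\log|S|$.

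We borrow several ideas. Sharing samples across states resembles cross-learning (Balseiro et al., 2019). Our scenarios follow Kearns, Mansour and Ng (1999) and Ng and Jordan (2000), and are built by the rejection method of Li et al. (2011). The plan update is a reward-weighted update in the style of Dayan and Hinton (1997), analyzed state by state as in Even-Dar, Kakade and Mansour (2009). Luo, Wei and Lee (2021) use exploration bonuses in such local updates.

Counting how often an action would have been played at a context is due to Xu and Zeevi (2020). The logarithmic estimator follows Catoni (2012) and Sakhi et al. (2024). The baseline combines pessimistic value iteration (Jin, Yang and Wang, 2021) with the variance reduction of Sidford et al. (2018).

## 3 Problem formulation and preliminaries

Assume $K\ge2$ and $T\ge3$. All sets and functions are measurable.

**Rounds and episodes.** In each round, a tuple $(x,(o_a)_{a\in[K]})$ is drawn independently from an unknown distribution. The algorithm sees the context $x$, chooses $a$, and sees $o_a$. An outcome may include the context and the action.

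The state space is a disjoint union $S_1\cup\dots\cup S_{H+1}$. Each episode starts at a fixed $s_1\in S_1$ and ends upon reaching a *terminal* state. All states in $S_{H+1}$ are terminal, and $s_1$ is not. In a nonterminal state $s\in S_h$, outcome $o$ gives reward $r(s,o)\ge0$ and leads to $F(s,o)\in S_{h+1}$. From any state, every outcome sequence earns at most $1$ in total. The algorithm knows $F$, $r$, $\Pi$ and $n$.

**Plans.** A *prefix* is a sequence $z_h=(s_1,\pi_1,\dots,\pi_{h-1},s_h)$. It is a *trajectory* if $s_h$ is terminal. A *plan* $\sigma$ assigns a distribution $\sigma(\cdot\mid z)$ over $\Pi$ to each prefix that is not a trajectory. To play $\sigma$, draw $\pi_h\sim\sigma(\cdot\mid z_h)$, observe $x$, and take action $\pi_h(x)$.

We write $\mathbb E_\sigma$ for the expectation over one fresh episode of $\sigma$, with all previously collected data held fixed. Sums over $h$ range over the rounds played in that episode.

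### 3.1 Residuals and the benchmark

For a function $V$ on states that vanishes on terminal states, define
$$\phi^V_s(o)=r(s,o)+V(F(s,o)),\qquad Q^V(s,\pi)=\mathbb E\,\phi^V_s(o_{\pi(x)}),\qquad A^V(s,\pi)=Q^V(s,\pi)-V(s).$$
We call $A^V$ the *residual*. By telescoping, a plan $\sigma$ started from any state $s$ has expected reward
$$V(s)+\mathbb E_\sigma\sum_hA^V(s_h,\pi_h).\tag{1}$$

The benchmark's value function satisfies $V^*(s)=\max_\pi Q^{V^*}(s,\pi)$. Let $\pi^*_s$ be a maximizer. Let $\mathrm{gap}(\sigma)\in[0,1]$ be $V^*(s_1)$ minus the expected reward of $\sigma$. Then (1) gives
$$\mathbb E_\sigma\sum_hA^V(s_h,\pi_h)=c_V-\mathrm{gap}(\sigma),\qquad\text{where } c_V=V^*(s_1)-V(s_1).\tag{2}$$

### 3.2 Sets of states that are rarely visited

For a set $\mathcal B$ of nonterminal states, let $p_{\mathcal B}(s)$ be the maximum, over plans started from $s$, of the expected number of visits to $\mathcal B$. The next lemma replaces a union bound over states.

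**Lemma 3.** *If $\mathcal B$ is a random set that contains each fixed state with probability at most $\gamma$, then $\mathbb E\,p_{\mathcal B}(s)\le M\gamma$ for every $s$.*

*Proof.* No state is visited twice, so $p_{\mathcal B}(s)\le|\mathcal B|$. This gives the bound $|S|\gamma$.

For each $\pi$, the law of $o_{\pi(x)}$ is at most $K$ times the law of the outcome of a uniformly random action. By induction, the law of the state after $i$ rounds of any plan is at most $K^i$ times its law under uniformly random actions. So $p_{\mathcal B}(s)$ is at most $K^H$ times the expected number of visits under uniformly random actions. By Fubini's theorem, the latter has expectation at most $H\gamma$. ∎

## 4 The algorithm: `PlanCover`

The algorithm uses a little uniform exploration to simulate the dynamics. It obtains its accurate estimates from nearly optimal play.

**Overview of the algorithm.** A coarse initial solution discards, in each state, the policies that are clearly bad. The algorithm then runs in phases of doubling length. Each phase has three steps.

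1. *Plan.* Find plans that do well according to the previous phase's score and also cover rarely tried actions.
2. *Build a baseline.* Replay these plans and compute a pessimistic value function.
3. *Compute a score.* Replay them once more and estimate the baseline's residuals.

The parameters are
$$\varepsilon=\sqrt{\frac{KHL}{n}},\quad \delta=\Big(\frac{\varepsilon}{H^4}\Big)^{1/3},\quad m=\Big\lceil\frac{4L}{\delta^2}\Big\rceil,\quad \rho=5H\delta,\quad C=672,\quad \eta=\frac1{4CH^2\rho}.$$
For phase $j\ge1$, set
$$\nu_j=KH\,2^{j-1},\qquad n_j=m\nu_j,\qquad \varepsilon_j=\sqrt{KHL/n_j},\qquad \beta_j=HL/\varepsilon_j.$$
Note that
$$KHL/\delta^2=H^3(KL)^{2/3}T^{1/3}=n(\varepsilon H^2)^{4/3}.\tag{3}$$
So Theorem 1 is trivial unless $\varepsilon\le H^{-2}$, which we assume from now on. It follows that
$$1/n\le\varepsilon\le\delta\le H^{-2},\qquad \rho\le5,\qquad 1/\eta=O(H),\qquad \beta_j\ge HL.$$

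---

**Algorithm** `PlanCover`

Compute the coarse solution $V_0$ and the admissible sets $\Pi_s$. Set $y_0\equiv0$. Then run phases $j=1,2,\dots$ until $n$ episodes have been used.

1. Let $\sigma_1$ choose uniformly from $\Pi_s$ in each state $s$, and let $N_0\equiv0$. For $k=1,\dots,m$:
   - Play $\sigma_k$ for $\nu_j$ episodes. For every $(x,a)$, let $N_k(x,a)$ be $N_{k-1}(x,a)$ plus the number of rounds in these episodes whose policy maps $x$ to $a$. Put $g_k=\beta_j/(\beta_j+N_k)$.
   - Play $\sigma_k$ for $R=\lceil1/\rho\rceil$ more episodes, keeping only their first contexts $x_1,\dots,x_R$. Define the bonus $b_k(\pi)=\rho\min\{1,\sum_i g_k(x_i,\pi(x_i))\}$.
   - On trajectories, define $u_k=\exp\big(\eta\sum_h[\,y_{j-1}(s_h,\pi_h)+Cb_k(\pi_h)\,]\big)$. Let $\sigma_{k+1}=\mathtt{Update}(\sigma_k,u_k)$.
2. For $h=H,\dots,1$, run $\mathtt{Replay}(H,V_j)$ to obtain estimates $\widehat Q_h$ on $S_h$. For nonterminal $s\in S_h$, let $V_j(s)$ be the projection of $\max_\pi\widehat Q_h(s,\pi)$ onto $[\,V_0(s),\;V_0(s)+2(H-h+1)\delta\,]$.
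3. Run $\mathtt{Replay}(1,V_j)$ to obtain $\widehat Q$. Let $y_j(s,\pi)=\psi(t)$, where $t$ is the projection of $\widehat Q(s,\pi)-V_j(s)$ onto $[-\rho,\rho]$ and $\psi(t)=t-\max\{t,0\}/H$.

---

In step 2, the estimates on $S_h$ use $V_j$ only on $S_{h+1}$, where it is already defined. All value functions are zero on terminal states.

**Some details.** A *probe* is an episode whose first action $a$ is uniformly random. We record $(x,a,o_a)$ from its first round and ignore the rest. The probe *matches* $\pi$ if $a=\pi(x)$. This has probability $1/K$ whatever the context and outcomes are, so a matching outcome has the law of $o_{\pi(x)}$. Whenever a required match is missing, we substitute a fixed default outcome.

*The coarse solution.* For $h=H,\dots,1$, take $2Km$ fresh probes. For nonterminal $s\in S_h$, let $Q_0(s,\pi)$ be the average of $\phi_s^{V_0}$ over the first $m$ outcomes that match $\pi$. Set
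$$V_0(s)=\max\{0,\ \max_\pi Q_0(s,\pi)-\delta\},\qquad \Pi_s=\{\pi:\ Q_0(s,\pi)\ge V_0(s)-2H\delta\}.$$
Each $\Pi_s$ is nonempty. A plan is *admissible* if it always chooses from $\Pi_s$.

By induction, $V_0(s)$ is at most the supremum of the total reward obtainable from $s$. Hence $\phi_s^{V_0}\in[0,1]$, $\phi_s^{V_j}\in[0,3]$ and $|A^{V_j}|\le3$.

*The procedure* $\mathtt{Update}(\sigma,u)$. Draw a *scenario* $\omega$ as follows. For each $h$, take $\lceil2K\ln T\rceil$ fresh probes, and let $\omega_h(\pi)$ be the first outcome among them that matches $\pi$. Put $U=u$ on trajectories. For any other prefix $z$, ending in $s\in S_h$, put
$$U(z,\pi)=U\big(z,\pi,F(s,\omega_h(\pi))\big),\qquad U(z)=\sum_\pi\sigma(\pi\mid z)\,U(z,\pi).$$
Return the plan $\sigma'(\pi\mid z)=\sigma(\pi\mid z)\,U(z,\pi)/U(z)$. All prefixes are updated, including those that cannot occur in $\omega$.

*The procedure* $\mathtt{Replay}(\lambda,V)$, *for* $\lambda\in\{1,H\}$. Write $\beta=\beta_j$, and fix the *quotas*
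$$q(x,a)=\big\lceil\beta+N_m(x,a)/(4\lambda)\big\rceil.$$
Play each of $\sigma_1,\dots,\sigma_m$ for $\nu_j/\lambda$ fresh episodes. Let round $t$ of this replay have policy $\pi_t$, context $x_t$, action $a_t$ and outcome $o_t$. Let $N'_t(x,a)=|\{t'\le t:\pi_{t'}(x)=a\}|$. Return
$$\widehat Q(s,\pi)=\frac1\beta\Big(\sum_t\ln(1+\beta\xi_t)-L\Big),\qquad \xi_t=\frac{\mathbf 1\{a_t=\pi(x_t),\ N'_t(x_t,a_t)\le q(x_t,a_t)\}}{q(x_t,a_t)}\,\phi_s^V(o_t).$$

## 5 Correctness of the algorithm

We analyze the three procedures in turn.

**Notation.** Within a phase, let $\bar g_k(\pi)=\mathbb E_x\,g_k(x,\pi(x))$. We write $\bar g^{(j)}$ for $\bar g_m$ in phase $j$.

Call a state $s$ *accurate* if $|Q_0(s,\pi)-Q^{V_0}(s,\pi)|\le\delta$ for all $\pi$. Let $p_0$ be the function $p_{\mathcal B}$ for the set of inaccurate states. At an accurate state, the definition of $V_0$ gives
$$0\le\max_\pi A^{V_0}(s,\pi)\le2\delta,\qquad A^{V_0}(s,\pi)\ge-(2H+1)\delta\quad\text{for }\pi\in\Pi_s.\tag{4}$$

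**Lemma 4.** *For every nonterminal $s$, $\mathbb E\,p_0(s)\le3M|\Pi|e^{-L}$. If $p_0(s)\le\delta/2$, then $s$ is accurate and $\pi_s^*\in\Pi_s$. Every admissible plan has gap at most $H\rho+2p_0(s_1)$.*

*Proof.* Fix $s\in S_h$ and $\pi$. The function $\phi_s^{V_0}$ is determined before the probes for level $h$ are taken. By the Chernoff bound, fewer than $m$ of them match $\pi$ with probability at most $e^{-m/4}\le e^{-L}$. Otherwise, by Hoeffding's inequality, the error exceeds $\delta$ with probability at most $2e^{-L}$. A union bound over $\pi$ and Lemma 3 give the first claim.

Suppose $p_0(s)\le\delta/2$. Then $s$ is accurate, because $p_0\ge1$ at inaccurate states. Since $|A^{V_0}|\le1$ everywhere, (1) and (4) give
$$V_0(s)-p_0(s)\ \le\ V^*(s)\ \le\ Q^{V_0}(s,\pi_s^*)+2(H-1)\delta+p_0(s).$$
Hence $Q_0(s,\pi^*_s)\ge V_0(s)-2H\delta$.

Finally, (1) and (4) give $c_{V_0}\le2H\delta+p_0(s_1)$. By (2) and (4), an admissible plan has gap at most $c_{V_0}+H(2H+1)\delta+p_0(s_1)\le H\rho+2p_0(s_1)$. ∎

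Let $\sigma^\circ$ be a deterministic admissible plan that chooses $\pi_s^*$ whenever $\pi_s^*\in\Pi_s$. It is fixed once the coarse solution is computed, and is used only in the analysis.

The next lemma compares the algorithm's plans with $\sigma^\circ$. It allows $u_k$ to depend on all earlier data, and its bound does not involve $S$.

**Lemma 5.** *In each phase,*
$$\frac1m\sum_{k=1}^m\mathbb E\Big[\mathbb E_{\sigma^\circ}\ln u_k-\ln\mathbb E_{\sigma_k}u_k\Big]\le\frac{H\ln|\Pi|}{m}+\frac{10H}{T^2}.$$

*Proof.* Define the potential
$$\Psi(\sigma)=\mathbb E_{\sigma^\circ}\sum_h\ln\sigma(\pi_h\mid z_h).$$
Then $\Psi\le0$ and $\Psi(\sigma_1)\ge-H\ln|\Pi|$. We have $|\ln u_k|\le\eta(1+C)H\rho\le1$, and so $|\ln U|\le1$.

Condition on everything before the $k$-th scenario. By the update rule,
$$\Psi(\sigma_{k+1})-\Psi(\sigma_k)=\mathbb E_{\sigma^\circ}\sum_h\big[\ln U(z_h,\pi_h)-\ln U(z_h)\big].$$
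The episode in this expectation is independent of $\omega$.

Fix $z_h$ and $\pi_h$. Both $U(z_h,\pi_h)$ and $U(z_{h+1})$ are values of the function $s'\mapsto U(z_h,\pi_h,s')$. This function depends on $\omega$ only through $\omega_{h+1},\dots,\omega_H$. The two arguments are $F(s_h,\omega_h(\pi_h))$ and $s_{h+1}$, and each is independent of the function. Their laws are within $T^{-2}$ in total variation, since a match is missing with probability at most $T^{-2}$.

So replacing $\ln U(z_h,\pi_h)$ with $\ln U(z_{h+1})$ changes the expectation by at most $2T^{-2}$. The sum then telescopes:
$$\mathbb E_\omega\Psi(\sigma_{k+1})-\Psi(\sigma_k)\ge\mathbb E_{\sigma^\circ}\ln u_k-\mathbb E_\omega\ln U(s_1)-2H/T^2.$$

Now $U(s_1)$ is the mean of $u_k$ when $\sigma_k$ is run on $\omega$. The same total variation bound gives $\mathbb E_\omega U(s_1)\le\mathbb E_{\sigma_k}u_k+eH/T^2$. By Jensen's inequality,
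$$\mathbb E_\omega\ln U(s_1)\le\ln\mathbb E_{\sigma_k}u_k+e^2H/T^2.$$
Summing over $k$ completes the proof. ∎

**Lemma 6.** *Consider a call to $\mathtt{Replay}(\lambda,V)$ in a phase with $n_j\le n$, and a fixed state $s$ at which it returns estimates. With probability at least $1-2(|\Pi|+KT)e^{-L}$, for all $\pi$,*
$$0\le Q^V(s,\pi)-\widehat Q(s,\pi)\le84\lambda\,\bar g^{(j)}(\pi)+5L/\beta_j.\tag{5}$$

*Proof.* Write $\beta=\beta_j$, and let $N'$ be the final counts of the replay.

*The quotas are nearly filled.* Fix $(x,a)$. Each episode contributes a number $Z\in[0,H]$ to the count of $(x,a)$. Its conditional mean depends only on the plan being played. Let $\mu$ be the sum of these conditional means over the episodes that define $N_m$. The corresponding sum for the replay is $\mu/\lambda$.

By convexity,
$$\mathbb Ee^{Z/H}\le e^{2\mathbb EZ/H}\qquad\text{and}\qquad \mathbb Ee^{-Z/H}\le e^{-\mathbb EZ/(2H)}.$$
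Apply Markov's inequality to the resulting supermartingales. Except with probability $2e^{-L}$, we have $N_m\le2\mu+HL$ and $N'\ge\mu/(2\lambda)-HL$. In that case
$$q-N'\le\beta+1+2HL\le4\beta.$$
Let $\chi$ be the probability, over a fresh context $x$, that $q(x,a)-N'(x,a)>4\beta$ for some $a$. Then $\mathbb E\chi\le2Ke^{-L}$. Since $\beta/L\le T$, we have $\chi\le L/\beta$ except with probability $2KTe^{-L}$.

*Concentration.* Fix $\pi$. Let $\mathbb E_t$ condition on the past and on $\pi_t$, but not on $x_t$. The function $N_t'$ is determined by this information, and $\phi_s^V$ is fixed before the replay. For each $x$, exactly $\min\{N',q\}$ rounds satisfy both $\pi_t(x)=\pi(x)$ and $N_t'\le q$. Here and below, counts and quotas are evaluated at $(x,\pi(x))$. Therefore
$$\sum_t\mathbb E_t\xi_t=\mathbb E_x\Big[\frac{\min\{N',q\}}{q}\;\mathbb E[\phi_s^V(o_{\pi(x)})\mid x]\Big],\qquad\sum_t\mathbb E_t\xi_t^2\le9\,\mathbb E_x\frac1q.$$
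The first sum lies between $Q^V(s,\pi)-12\,\mathbb E_x[\beta/q]-3\chi$ and $Q^V(s,\pi)$.

Since $\xi_t\ge0$,
$$\mathbb E_t(1+\beta\xi_t)\le e^{\beta\mathbb E_t\xi_t},\qquad \mathbb E_t\frac1{1+\beta\xi_t}\le e^{-\beta\mathbb E_t\xi_t+\beta^2\mathbb E_t\xi_t^2}.$$
Markov's inequality shows that, except with probability $2e^{-L}$,
$$\sum_t\mathbb E_t\xi_t-\beta\sum_t\mathbb E_t\xi_t^2-\frac{2L}\beta\ \le\ \widehat Q(s,\pi)\ \le\ \sum_t\mathbb E_t\xi_t.$$
Together these give $0\le Q^V-\widehat Q\le21\,\mathbb E_x[\beta/q]+5L/\beta$. It remains to use $\beta/q\le4\lambda g_m$ and take a union bound over $\pi$. ∎

## 6 Regret analysis: proof of Theorem 1

The allocation of episodes to the steps of the algorithm is deterministic. For the analysis, we let the last phase run to completion. If a phase $j\ge2$ starts within the $n$ episodes, then $n_j\le n$. So in the lemmas below we assume $n_j\le n$, and hence $\varepsilon_j\ge\varepsilon$.

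We track two quantities:
$$G_j=\frac1m\sum_{k=1}^m\mathbb E\,\mathrm{gap}(\sigma_k),\qquad W_j=\mathbb E\,\mathbb E_{\sigma^\circ}\sum_h\min\{\rho,\ \bar g^{(j)}(\pi_h)\}.$$
The first is the average loss of the plans in phase $j$. The second measures how poorly their data covers $\sigma^\circ$.

We first show that the bonus is large for a poorly covered plan and small for the algorithm's own plans. Write $B_k=\sum_hb_k(\pi_h)$.

**Lemma 7.** *In phase $j$, $\mathbb E\,\mathbb E_{\sigma^\circ}B_k\ge W_j/2$ for every $k$, and*
$$\frac1m\sum_k\mathbb E\,\mathbb E_{\sigma_k}B_k\le12\,\varepsilon_j\ln(1+n_j).$$

*Proof.* For numbers $t_i\in[0,1]$ we have $\min\{1,\sum_it_i\}\ge1-\prod_i(1-t_i)$. Also $1\le\rho R\le6$. Averaging over the $R$ fresh contexts therefore gives
$$\tfrac12\min\{\rho,\bar g_k(\pi)\}\ \le\ \mathbb E_{x_1,\dots,x_R}\,b_k(\pi)\ \le\ 6\,\bar g_k(\pi).$$
The first claim follows because $\bar g_k\ge\bar g^{(j)}$.

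For the second claim, let $Z(x,a)\le H\le\beta_j$ be the count of $(x,a)$ in one fresh episode of $\sigma_k$. For that episode,
$$\sum_h\bar g_k(\pi_h)=\beta_j\,\mathbb E_x\sum_a\frac{Z(x,a)}{\beta_j+N_k(x,a)}.$$
Given $\sigma_k$ and $N_{k-1}$, this episode is exchangeable with the $\nu_j$ episodes that define $N_k-N_{k-1}$. So for each $(x,a)$,
$$\mathbb E\frac{Z}{\beta_j+N_k}\le2\,\mathbb E\frac{Z}{\beta_j+N_k+Z}=\frac2{\nu_j}\mathbb E\frac{N_k-N_{k-1}}{\beta_j+N_k+Z}\le\frac2{\nu_j}\mathbb E\ln\frac{\beta_j+N_k}{\beta_j+N_{k-1}}.$$
Sum over $k$ and $a$, and use $N_m/\beta_j\le n_j$ and $K\beta_j/n_j=\varepsilon_j$. ∎

**Analysis of the score.** Call a state $s\in S_h$ *good for phase $j$* if $p_0(s)\le\delta/2$ and (5) holds at $s$ for both $\widehat Q_h$ and $\widehat Q$. Let $p_j=p_{\mathcal B}(s_1)$, where $\mathcal B$ consists of the remaining nonterminal states.

By Lemmas 4 and 6 and Markov's inequality, a fixed state lies in $\mathcal B$ with probability at most
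$$\big(6M|\Pi|/\delta+4|\Pi|+4KT\big)e^{-L}.$$
Since $1/\delta\le n$, Lemma 3 and the definition of $L$ give
$$\mathbb E\,p_j=O(1/T).\tag{6}$$

**Lemma 8.** *Let $s$ be good for phase $j$, let $\pi\in\Pi_s$, and put $A=A^{V_j}(s,\pi)$. Then $|A|\le\rho$ and*
$$A-168\min\{\rho,\bar g^{(j)}(\pi)\}-10L/\beta_j\ \le\ y_j(s,\pi)\ \le\ \psi(A).$$
*Moreover, $c_{V_j}\ge-3p_j$.*

*Proof.* Let $s\in S_h$ and $V=V_j$. On $S_{h+1}$ we have $0\le V-V_0\le2(H-h)\delta$. By (4) and (5), every $\pi'\in\Pi$ satisfies
$$\widehat Q_h(s,\pi')\le Q^V(s,\pi')\le V_0(s)+2(H-h+1)\delta.$$
So the upper end of the projection in step 2 is inactive:
$$V(s)=\max\{V_0(s),\ \max_{\pi'}\widehat Q_h(s,\pi')\}.\tag{7}$$
It also follows that $A\le2H\delta$. In the other direction, (4) gives $A\ge A^{V_0}(s,\pi)-2H\delta\ge-\rho$.

Put $w=84\bar g^{(j)}(\pi)+5L/\beta_j$. By (7) and (5) with $\lambda=H$,
$$A\le Q^V(s,\pi)-\widehat Q_h(s,\pi)\le Hw.$$
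Hence $\psi(A)\ge A-\min\{\rho,w\}$. Both $\psi$ and the projection onto $[-\rho,\rho]$ are nondecreasing and $1$-Lipschitz. So (5) with $\lambda=1$ gives
$$\psi(A)-\min\{2\rho,w\}\le y_j(s,\pi)\le\psi(A).$$
The stated bounds on $y_j$ follow.

Finally, whichever term attains the maximum in (7), some $\pi'$ has $A^V(s,\pi')\ge0$. For the first term this follows from (4) and $Q^V\ge Q^{V_0}$. For the second it follows from (5). Applying (2) to a plan that chooses such a policy at every good state gives $c_V\ge-3p_j$. ∎

The baseline is built from split data, and its residuals can be as large as $Hw$. Shrinking positive residuals by a fraction $1/H$ costs only $w$. The next proof shows that this shrinkage pays for the second-order term of the plan update.

**Lemma 9.** *$W_1=O(\varepsilon_1\log T)$, and for $j\ge2$,*
$$336\,W_j+\tfrac12G_j\le168\,W_{j-1}+O(\varepsilon_j\log T).$$

*Proof.* Let $j\ge2$. Write $A_h=A^{V_{j-1}}(s_h,\pi_h)$, $c=c_{V_{j-1}}$ and $p=p_{j-1}$. We bound the two terms in Lemma 5.

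*The plan $\sigma^\circ$.* By Lemma 4, $\sigma^\circ$ acts optimally at good states. So $\mathrm{gap}(\sigma^\circ)\le p$, by (2) with $V=V^*$. At every state we have $y_{j-1}\ge-\rho\ge A^{V_{j-1}}-8$. Lemmas 7 and 8 and identity (2) now give
$$\frac1\eta\,\mathbb E\,\mathbb E_{\sigma^\circ}\ln u_k\ \ge\ \mathbb Ec+\frac C2W_j-168\,W_{j-1}-10\varepsilon_{j-1}-9\,\mathbb Ep.\tag{8}$$

*The plan $\sigma_k$.* This plan is admissible. Consider one of its trajectories whose nonterminal states are all good. Put
$$Y=\sum_h\psi(A_h),\qquad \kappa=2\eta H\rho=\frac1{2CH}.$$
By Lemma 8, $\ln u_k\le t$, where $t=\eta(Y+CB_k)\in[-1,1]$. Since $|Y|\le\sum_h|A_h|\le H\rho$ and $B_k\le H\rho$,
$$t^2\le2\eta^2(Y^2+C^2B_k^2)\le\eta\Big(\kappa\sum_h|A_h|+CB_k\Big).$$
Because $2\kappa\le1/H$, every real $a$ satisfies $\psi(a)+\kappa|a|\le(1-\kappa)a$. Using $e^t\le1+t+t^2$, we obtain
$$u_k\le1+\eta\Big((1-\kappa)\sum_hA_h+2CB_k\Big).$$

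The remaining trajectories have probability at most $p$, and on them this inequality fails by at most $2+3H\eta$. Take expectations and use (2), $c\ge-3p$, $1/\eta=O(H)$ and $\ln x\le x-1$. This yields
$$\frac1\eta\ln\mathbb E_{\sigma_k}u_k\ \le\ c-\tfrac12\,\mathrm{gap}(\sigma_k)+2C\,\mathbb E_{\sigma_k}B_k+O(Hp).\tag{9}$$

*Combining the bounds.* Substitute (8) and (9) into Lemma 5. The baseline's error $c$ cancels. Lemma 7 bounds the bonuses by $O(\varepsilon_j\log T)$. The other error terms satisfy
$$\frac{H\ln|\Pi|}{\eta m}=O(H^4\delta^3)=O(\varepsilon),\qquad \frac{H}{\eta T^2}+H\,\mathbb Ep=O(1/n),\qquad \varepsilon_{j-1}=\sqrt2\,\varepsilon_j,$$
where the middle bound uses (6). Each is $O(\varepsilon_j)$, which proves the claim for $j\ge2$.

For $j=1$ the score is zero, so $\ln u_k=\eta CB_k$ and $u_k\le1+2\eta CB_k$. Lemmas 5 and 7 then give $W_1=O(\varepsilon_1\log T)$. ∎

**Completing the proof.** Lemma 9 gives $W_j\le W_{j-1}/2+O(\varepsilon_j\log T)$. Since $\varepsilon_{j-1}/2=\varepsilon_j/\sqrt2$, induction yields $W_j=O(\varepsilon_j\log T)$. Applying the lemma again, $G_j=O(\varepsilon_j\log T)$ for $j\ge2$.

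In phase $j$, the counting episodes and the replays together play each $\sigma_k$ exactly $3\nu_j$ times. Gaps are nonnegative, so completing the last phase can only increase our bound. The regret of these episodes over phases $j\ge2$ is at most
$$\sum_j3n_jG_j=O\Big(\log T\sum_j\sqrt{KHL\,n_j}\Big)=O\big(\sqrt{KTL}\,\log T\big).$$

There are $O(\log T)$ phases, and the other episodes are of three kinds.

- The probes number $O(KHm\log^2T)$, and each has regret at most $1$.
- The counting episodes and replays of phase 1 number $3KHm$.
- Each phase uses $mR$ episodes to collect contexts. By Lemma 4, each has expected gap at most $H\rho+O(1/n)$. Since $\rho R\le6$, they contribute $O(Hm\log T)$ in total.

Together these contribute $O(KHL\,\delta^{-2}\log^2T)$. By (3), this is the second term in Theorem 1. ∎

## 7 Lower bound: proof of Theorem 2

We use rare contexts, as in the lower bound of Badanidiyuru et al. (2014), together with independent hidden signs. Each episode allows a single bet.

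**The instances.** Let $J=\lfloor H/2\rfloor$, $K'=\lfloor K/2\rfloor-1$ and $\Gamma=IJK'$. Put $\alpha=\frac18\sqrt{\Gamma/n}\le\frac12$. The distribution is indexed by $\theta\in\{\pm1\}^{[I]\times[J]\times[K']}$.

Contexts are uniform on $[I]\times[J]\times[K']$. Actions are pairs $(k,z)$ with $k\in\{0,\dots,K'\}$ and $z=\pm1$. If $K$ is odd, one action is duplicated. An action with $k=0$ is a *pass*, and any other action is a *bet*.

Every outcome records the context and the action. A bet $(k,z)$ on context $(i,j,\cdot)$ also reveals a random sign $y$ with mean $\alpha\theta_{i,j,k}$, and ends the episode.

The last two coordinates of an episode's first context form its *target* $(j^*,k^*)$. A bet $(k,z)$ on context $(i,j,\cdot)$ is *valid* if it occurs in the last $J$ rounds and $(j,k)=(j^*,k^*)$. Its *guess* depends on the case:

- In case (a), the guess is $z$.
- In case (b), the guess is the sign of the action taken in round $i+1$. Since $I+1\le H-J$, that round precedes every valid bet.

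A valid bet earns $(1+\text{guess}\cdot y)/2$. An episode that ends in any other way earns $1/2$.

The state stores the round and the target. In case (b) it also stores the signs of the actions in rounds $2,\dots,I+1$. This gives the stated bounds on $|S|$.

The set $\Pi$ contains the two constant passes, together with the following policies.

- In case (a), there is one policy for each $(j,k)$ and $v\in\{\pm1\}^I$. It bets $(k,v_i)$ on contexts $(i,j,\cdot)$ and passes elsewhere.
- In case (b), we keep only those with $v=(1,\dots,1)$.

This gives the stated bounds on $|\Pi|$.

**The benchmark.** After the first round, the benchmark knows the target. It encodes the vector $(\theta_{i,j^*,k^*})_{i\in[I]}$, through its choice of policy in case (a) and through its passes in case (b). It then places the first available valid bet. Such a bet is available with probability $1-(1-1/J)^J\ge1-1/e$. So the benchmark earns at least $\frac12+\frac\alpha2(1-\frac1e)$ per episode.

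**An arbitrary algorithm.** Draw $\theta$ uniformly, and let $\mu_c$ be the posterior mean of coordinate $\theta_c$. The likelihood factorizes over coordinates. So the martingale $\mu_c$ changes only after a bet on $c$, when it becomes $(\mu_c+\alpha y)/(1+\alpha\mu_cy)$. This change is at most $2\alpha$ in absolute value.

There are at most $n$ bets in total. By orthogonality of martingale increments, at all times
$$\sum_c\mathbb E\mu_c^2\le4\alpha^2n,\qquad\text{and hence}\qquad\frac1\Gamma\sum_c\mathbb E|\mu_c|\le2\alpha\sqrt{n/\Gamma}=\frac14.$$

A valid bet on $c$ has conditional expected reward at most $\frac12+\frac\alpha2|\mu_c|$. Here $\mu_c$ still has its value from the start of the episode, so it is independent of the episode's contexts.

Bound the algorithm's gain by summing $\frac\alpha2|\mu_c|$ over all opportunities for a valid bet. The expected number of opportunities is $1$, and each has a uniformly distributed coordinate. So the algorithm earns at most $\frac12+\frac\alpha8$ per episode.

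Averaged over $\theta$, the regret is at least
$$\frac{\alpha n}2\Big(1-\frac1e-\frac14\Big)\ \ge\ \frac{\sqrt{\Gamma n}}{48}\ =\ \Omega\big(\sqrt{KTI}\big),$$
since $\Gamma\ge IHK/15$. Some $\theta$ attains this bound. ∎

## 8 Conclusions and open questions

We have determined, up to logarithms and for large $T$, the minimax regret of episodic contextual bandits with arbitrary policy sets and arbitrary known resource dynamics. The dynamics affect this rate only through $\min\{\log|S|,H\}$. Three questions remain.

First, we have not optimized the lower-order term in Theorem 1. Our lower bound already applies at $n\ge KHI$, and we do not know whether the leading term alone is achievable in this whole range.

Second, episodes give the algorithm a free reset. It is open whether the same dependence on $|S|$ and $|\Pi|$ is possible on one continuing trajectory, assuming only that the optimal bias function has bounded span.

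Third, our plan update ranges over all prefixes. When $S$ is of moderate size, one would like the same regret in time polynomial in $|S|$, given an optimization oracle for $\Pi$.
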